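# Stability Maximization by Influence Spread: A Sharp Approximability Threshold under Independent Cascade

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hu, Zheng, and Lian asked how to choose k seeds so that the influenced network does not collapse when believers betray an opinion and others follow the majority around them. They maximize the number of influenced triangles as a proxy. We study the quantity that this proxy stands for. An independent cascade runs on an undirected graph with n nodes, and then believers drop out, one after another, whenever most of their neighbors are non-believers. The goal is to maximize the expected number of survivors.

We show that this non-submodular problem has a computational phase transition at edge probability p = 1/2. Unless NP = RP, the best polynomial-time approximation ratio is Θ(p − 1/2) for fixed p > 1/2, is n^{−1/2+o(1)} at p = 1/2, and is at most n^{−1+o(1)} for fixed p < 1/2. A constant ratio remains achievable for every fixed p > 1/2 when all seeds betray, with no assumption on degrees. More generally, if a believer needs the support of a fixed fraction θ ≤ 1/2 of its neighbors, then the transition from a constant ratio to near-linear inapproximability occurs at p = 1/⌊1/θ⌋.

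## 1 INTRODUCTION

*Influence maximization* (IM) selects k seeds that maximize the expected number of influenced users [14]. It assumes that an influenced user stays influenced. Hu, Zheng, and Lian [12] pointed out that this assumption is unsuitable for promoting opinions. Users tend to side with the majority they see, so the betrayal of a seed can unravel the network it created. They proposed *triangular stability maximization* (TSM), which counts influenced triangles, and obtained a data-dependent guarantee for it by sandwich approximation [16].

That guarantee concerns triangles, and it leaves the motivating question open. *Can one efficiently find seeds whose believers actually survive?* We answer this question for the independent cascade (IC) model with a constant edge probability on undirected graphs.

### 1.1 Motivating Examples

**Opinion promotion.** Consider a large star with t leaves and edge probability p. Seeding the center influences about pt leaves. If p < 1/2, the center is in the minority, so it drops out and the leaves follow. If p > 1/2, the believers support each other, but all are lost if the seed betrays. Seeding a *leaf* repairs this: about p²t believers survive its betrayal in expectation. We prove that the threshold 1/2 is valid on every graph, and that moving seeds by at most one step, after thinning them out, works in every sufficiently large connected graph.

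**Triangles as a proxy.** Take the disjoint union of a triangle and K_{t,t}, with k = 1 and any fixed p > 0. TSM seeds the triangle and keeps at most three believers. A seed in K_{t,t} keeps (2 − o(1))t believers, even if it betrays. Thus an exact solution of TSM does not approximate the number of survivors.

### 1.2 Challenges and Our Contributions

The number of survivors is not submodular. It is also not local, since one defection can start an arbitrarily long chain of others. If seeds betray, it is not even monotone. Hardness is delicate too: all edges are undirected and have the same probability, and all nodes obey the same rule.

Let each believer require a fraction θ ≤ 1/2 of believing neighbors, and put r = ⌊1/θ⌋. The majority rule is θ = 1/2, r = 2. Our contributions are as follows.

- **Cascades above the threshold are stable.** If all edge probabilities are at least p > 1/r, every seed set retains a constant fraction of its expected spread. For the majority rule the fraction is 2 − 1/p. At p = 1/r the fraction is Ω(n^{−1/2}) (Theorem 1).
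- **Betrayal costs a constant factor.** For fixed p > 1/r, we give a constant-factor approximation when all seeds betray. If the graph has no small components, it also tolerates further betrayers chosen by an adversary, at a loss linear in their total degree (Theorem 2).
- **The threshold is sharp.** For fixed p < 1/r, it is NP-hard to distinguish Ω(n) survivors from n^ε. If θ = 1/r, we also match the exponent 1/2 at the threshold and the order p − 1/r above it (Theorem 3).

**Table 1: Approximation ratios for the majority rule, for fixed p**

| Edge probability | Achieved | Achieved if all seeds betray | NP-hard to beat, in both versions |
|---|---|---|---|
| p > 1/2 | (2 − 1/p)(1 − 1/e − ε) | a constant c(p) > 0 | O(p − 1/2) |
| p = 1/2 | Ω(n^{−1/2}) | not determined | n^{−1/2+ε} |
| p < 1/2 | – | – | n^{−1+ε} |

## 2 PROBLEM DEFINITION

### 2.1 Preliminaries

Let G = (V, E) be a simple undirected graph with n nodes. We write d(v) for the degree, N(v) and N[v] for the open and closed neighborhoods, and Ball(v, R) for the nodes within distance R of v.

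*2.1.1 Diffusion model.* In the IC model [14], each edge gives two arcs, and arc (u, v) is *live* independently with probability p(u, v). The influenced set I(S) consists of the nodes reachable from S by live arcs. The spread is σ(S) = 𝔼|I(S)|, and σ* is its maximum over |S| ≤ k. A randomized polynomial-time greedy algorithm finds a set with σ(S) ≥ (1 − 1/e − ε)σ* with high probability [14].

Our algorithms assume only that p(u, v) ≥ p for every arc. Our hardness results hold even if p(u, v) = p for every arc.

*2.1.2 Standard tools.* Besides Hoeffding's inequality, we use three known results.

- *Harris' inequality* [10]. Increasing events of independent coins are nonnegatively correlated.
- *Burkholder's inequality* [5]. A finite martingale that starts at 0, has increments Δ_t and ends at M satisfies 𝔼M⁴ ≤ C·𝔼(ΣΔ_t²)², for an absolute constant C.
- *Gap vertex cover* [3, 18]. There are constants Δ and γ ∈ (0, 1) for which the following is NP-hard. Given a graph H with m edges, no isolated nodes and maximum degree at most Δ, and an integer k ≤ m, distinguish whether its smallest vertex cover has size at most k or at least k + γm.

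**Table 2: Symbols**

| Symbol | Meaning |
|---|---|
| θ, r | required support θ ∈ (0, 1/2], and r = ⌊1/θ⌋ |
| cut(A) | number of edges with exactly one end in A |
| comp(A) | number of components of G[A] |
| vol(F) | Σ_{v∈F} (d(v) + 1) |

The parameters θ and p > 0 are fixed rationals. Note that θr ≤ 1 < θ(r + 1).

### 2.2 Problem Statement

**Definition 1.** *(Cohesive set and core; cf. [17].) A set K is cohesive if every v ∈ K has at least θd(v) neighbors in K. The largest cohesive subset of A is denoted core(A).*

A union of cohesive sets is cohesive, so the core is well defined and monotone in A. It is what remains when under-supported believers leave one at a time, in any order. Letting non-believers convert cannot hurt the core, so our lower bounds on the number of survivors apply to such dynamics as well.

**Problem Statement 1.** (Stability Maximization, SM.) *Find S with |S| ≤ k that maximizes f(S) = 𝔼|core(I(S))|.*

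**Problem Statement 2.** (SM with Betraying Seeds, SM⁻.) *Find S with |S| ≤ k that maximizes f⁻(S) = 𝔼|core(I(S) ∖ S)|.*

In SM, seeds follow the same rule as everyone else. SM⁻ formalizes the scenario in Figure 1 of [12]. Clearly f⁻ ≤ f ≤ σ. Neither objective is submodular. For example, on K₄ with θ = 1/2 and small p, a single seed has value O(p²) for f, whereas three seeds have value at least 3. The same effect occurs for f⁻ when the seeds lie in separate cliques that must jointly support other nodes, as in Section 5.

## 3 ALGORITHMIC FRAMEWORK

### 3.1 Seed Selection

For SM, we return the greedy IM solution. For SM⁻, Algorithm 1 modifies this solution. The constants R and π and the replacement rule are specified in Section 4.

**Algorithm 1** Seed Selection under Betrayal

```
Input: a graph G and a budget k
1  S₀ ← greedy IM solution with k seeds
2  S₁ ← a maximal subset of S₀ with pairwise distances greater than 2R
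3  for each s ∈ S₁, compute its replacement s′ ∈ N[s]      // Lemma 3
4  put each s′ into S independently with probability π
5  return S
```

### 3.2 Theoretical Foundation

Define the potential

Ψ(A) = (r − 1)|A| − (r − 2)·comp(A) − cut(A).

For r = 2, the next lemma is the classical observation that every majority move decreases the cut [9, 17].

**Lemma 1.** *For all A, F ⊆ V, we have |core(A ∖ F)| ≥ Ψ(A)/(r − 1) − vol(F ∩ A).*

*Proof.* Remove from the current set a node of degree d that has j neighbors in the set. The number of components grows by at most j − 1, and the cut grows by 2j − d. So Ψ changes by at least

−(r − 1) − (r − 2)(j − 1) − (2j − d) = d − rj − 1.

This is always at least −(r − 1)(d + 1). If j < θd, then rj < d, and the change is nonnegative. Remove F ∩ A first, and then remove under-supported nodes until the core K remains. Finally, Ψ(K) ≤ (r − 1)|K|. □

A cascade from a set U can be generated by *trials*. Each trial examines an unexamined arc from an influenced node to a currently uninfluenced node. Let τ be the number of trials and ν the number of successes. The counting below is in the spirit of the sampling lemma of [13].

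**Lemma 2.** *We have |I(U)| = |U| + ν, cut(I(U)) ≤ τ − ν, and comp(I(U)) ≤ comp(U). If all probabilities are at least p, then 𝔼τ ≤ 𝔼ν/p.*

*Proof.* Every edge of the final cut was a failed trial. Every new node is adjacent to an earlier one. Each trial succeeds with conditional probability at least p. □

**Theorem 1.** *Suppose all arc probabilities are at least p ≥ 1/r. There is c_r > 0, depending only on r, such that every seed set S satisfies*

f(S) ≥ max{ min(1, r − 1/p)/(r − 1), c_r/√n } · σ(S).

*Hence the greedy IM solution approximates SM within (1 − 1/e − ε) times this factor.*

*Proof.* Lemmas 1 and 2 give

(r − 1)|core(I(S))| ≥ Ψ(I(S)) ≥ |S| + rν − τ.  (1)

Since 𝔼(rν − τ) ≥ (r − 1/p)𝔼ν and σ(S) = |S| + 𝔼ν, the first bound follows.

For the second bound we use fluctuations. Decide trial t with an independent uniform number ω_t ∈ [0, 1], so that it succeeds when ω_t is at most its arc probability. Put

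M = Σ_{t≤τ} (r·1[ω_t ≤ 1/r] − 1) ≤ rν − τ.

This is a martingale stopped at a bounded time. Thus 𝔼M = 0 and 𝔼M² = (r − 1)𝔼τ.

From any history, the expected number of remaining trials is at most rn. Since τ² ≤ 2Σ_{t≤τ}(τ − t + 1), we get 𝔼τ² ≤ 2rn·𝔼τ. Burkholder's inequality then gives 𝔼M⁴ = O_r(n·𝔼τ). If 𝔼τ > 0, Hölder's inequality yields

𝔼 max(M, 0) = 𝔼|M|/2 ≥ (𝔼M²)^{3/2} / (2(𝔼M⁴)^{1/2}) = Ω_r(𝔼τ/√n).

The left side of (1) is nonnegative. Therefore (r − 1)f(S) is at least both |S| and 𝔼 max(M, 0). As τ ≥ ν, this proves the second bound. □

## 4 ALGORITHM DETAILS

Fix p > 1/r, and put p′ = (p + 1/r)/2 and q = p − p′. In Lemma 1, a betraying seed costs its degree, which may exceed its entire spread. We therefore look for a nearby seed that pays for its own betrayal with constant probability.

### 4.1 Replacing a Seed

**Lemma 3.** *There are constants n₀, R ≥ 2 and c₁ > 0, depending only on q, with the following property. Let s lie in a component with at least n₀ nodes. In polynomial time we can find s′ ∈ N[s] and a possibly empty set K_s ⊆ Ball(s, R) ∖ {s′} such that:*

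1. *K_s is cohesive and connected, and d(s′) ≤ 2d(v) for every v ∈ K_s.*
2. *Make each arc inside Ball(s, R) live independently with probability q, and let U_s be the set reached from s′ by these arcs. With probability at least c₁,*

   K_s ⊆ U_s and |U_s| ≥ 1.05·(|N(s′) ∖ K_s| + 3).  (2)

*Proof.* Let δ₀ be a sufficiently large integer in terms of q, and set R = n₀ = 2(δ₀ + 3). Let s₀ have the smallest degree δ in N[s]. Except in the last case below, we take s′ = s₀ and K_s = ∅. In Cases 2–4 we analyze the set reached from s. Starting from s₀ instead costs at most a factor q in probability.

*Case 1: δ < δ₀.* Take a tree on n₀ nodes that contains s and s₀. With probability at least q^{n₀}, all its arcs directed away from s₀ are live. Then (2) holds.

*Case 2: δ ≥ δ₀ and |Ball(s, 2)| ≥ 4δ/q².* Each node of this ball is reached from s with probability at least q². So with probability at least q²/2, at least a q²/2 fraction of the ball is reached. This is at least 2δ nodes, which suffices.

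In the remaining cases, δ ≥ δ₀ and |Ball(s, 2)| < 4δ/q². Call a node of Ball(s, 2) *heavy* if it has at least √δ neighbors in N(s), and *light* otherwise. Call v ∈ N(s) *good* if it has at most δ/100 light neighbors. Counting adjacent pairs of a light node and a node of N(s) shows that at most 400√δ/q² ≤ δ/100 nodes of N(s) are not good. Let Q be the set of nodes that are heavy or good.

A heavy node other than s is joined to s by at least √δ internally disjoint paths of length two. A good node v has at least 0.99δ heavy neighbors. So we can greedily choose ⌊√δ/4⌋ internally disjoint paths s, u, z, v with z heavy and u ∈ N(s). Hence s reaches all of Q with probability at least

1 − (4δ/q²)(1 − q³)^{⌊√δ/4⌋} ≥ 1/2.

*Case 3: |Q| ≥ 1.1δ.* Reaching Q gives (2).

*Case 4: |Q| < 1.1δ.* Take s′ = s, and let K_s be the set of good nodes. Then |K_s| ≥ 0.99δ and |Q ∖ K_s| ≤ 0.11δ. Each v ∈ K_s has degree at least δ and at most 0.12δ neighbors outside K_s. Thus K_s is cohesive. It is connected because its minimum internal degree is at least 0.88δ > |K_s|/2. Moreover, d(s) ≤ 1.11δ and |N(s) ∖ K_s| ≤ δ/100. Reaching Q again gives (2). □

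### 4.2 Approximation Guarantee

Set β = min{1/21, (r − 1/p′)/(r − 1)} and π = βp′/2.

**Theorem 2.** *Fix p > 1/r and suppose all arc probabilities are at least p. There are c > 0 and n₀, depending only on p and r, such that the following hold.*

*(a) If every component of G has at least n₀ nodes, the output S of Algorithm 1 satisfies*

𝔼 min_{F⊆V} ( |core(I(S) ∖ (S ∪ F))| + 3·vol(F) ) ≥ c·σ*.

*The expectation is over the algorithm and the cascade.*

*(b) On every graph, a randomized polynomial-time algorithm finds S with 𝔼f⁻(S) ≥ (c/2)·max f⁻.*

In (a), the extra betrayers F are chosen after the cascade is seen. The benchmark σ* is the best spread when nobody ever leaves.

*Proof.* (a) *Splitting the coins.* The balls Ball(s, R), s ∈ S₁, are disjoint. Give each arc inside a ball two independent coins, and call the arc live if either succeeds. The *primary* coin has probability q. The *residual* coin has probability (p(u, v) − q)/(1 − q) ≥ p′. For all other arcs, the residual coin is the original coin.

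Define U_s using the primary coins. Call s *active* if s′ ∈ S and (2) holds. Let U be the union of U_s over active s, and let A be the set reached from U using residual coins. Then A ⊆ I(S). Let τ and ν count the trials and successes of this residual cascade.

*A bound for every outcome.* Fix F. Obtain G′ from G by deleting the edges between s′ and K_s, for each active s with K_s ∩ F = ∅. All deleted edges lie inside U. Since K_s is connected, each active U_s induces at most two components in G′. As in Lemma 2, the potential computed in G′ satisfies

Ψ(A)/(r − 1) ≥ Σ_{s active} (|U_s| − 2) + (rν − τ)/(r − 1).

Apply Lemma 1 in G′ to remove S ∪ F. There are four kinds of cost.

- An active s with K_s ∩ F = ∅ costs |N(s′) ∖ K_s| + 1.
- The other active seeds cost at most 2·vol(F) in total, by Lemma 3(1).
- The inactive seeds cost Z = Σ(d(s′) + 1), summed over inactive s with s′ ∈ S ∩ A.
- The set F costs at most vol(F).

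By (2), |U_s| − |N(s′) ∖ K_s| − 3 ≥ |U_s|/21. So the core of A ∖ (S ∪ F) in G′ has at least Y − 3·vol(F) nodes, where

Y = |U|/21 + (rν − τ)/(r − 1) − Z.

Add to this core the sets K_s whose edges were deleted. The result is cohesive in G, because each K_s is cohesive and every other node in it has the same neighbors in G and G′. It is contained in I(S) ∖ (S ∪ F). Since Y does not depend on F, it remains to show 𝔼Y ≥ cσ*.

*The inactive seeds.* Condition on S₀. Let A_s ⊆ A be the set reached by residual coins from the active sets other than U_s. It is independent of the decision to keep s′, and it equals A when s is inactive. Hence

𝔼Z ≤ π·Σ_{s∈S₁} (d(s′) + 1)·Pr[s′ ∈ A].

The event s′ ∈ A does not depend on the residual coins of arcs leaving s′. The sets N[s′] are disjoint. Therefore

𝔼|A| ≥ p′·Σ_{s∈S₁} (d(s′) + 1)·Pr[s′ ∈ A].

Together with Lemma 2, these bounds give 𝔼Y ≥ (β − π/p′)𝔼|A| = β𝔼|A|/2.

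*The spread.* For any set P we have σ(P) ≥ p·σ(N[P]). Indeed, condition on the arcs whose heads are outside N[P]. A node reached from N[P] is reached from some y ∈ N[P] by these arcs alone. Independently of them, y belongs to P or receives a live arc from P with probability at least p. Iterating this bound and using the maximality of S₁ gives σ(S₁) ≥ p^{2R}σ(S₀).

Now let W be the union of the balls, and condition on the arcs whose heads are outside W. These arcs were not split. By Harris' inequality, each y ∈ W belongs to U with probability at least πc₁q^{R+1}. The same argument gives 𝔼|A| ≥ πc₁q^{R+1}σ(W). Since W ⊇ S₁ and 𝔼σ(S₀) ≥ σ*/2, part (a) follows.

(b) The objective is additive over components. On components with fewer than n₀ nodes, compute an exact optimum by enumeration and dynamic programming over the budget. On the remaining graph, run Algorithm 1. Give each procedure the full budget, and return each output with probability 1/2. The optimum is at most the sum of the optima of the two parts, and f⁻ ≤ σ. □

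## 5 HARDNESS OF APPROXIMATION

**Theorem 3.** *Let every arc have the same fixed probability p, and fix ε > 0. In each case below it is NP-hard to distinguish the two alternatives. Maxima are over |S| ≤ k, and c > 0 is a constant depending on the fixed parameters.*

*(a) If p < 1/r: max f⁻ ≥ cn, or max f ≤ n^ε.*

*(b) If p = θ = 1/r: max f⁻ ≥ cn, or max f ≤ n^{1/2+ε}.*

*(c) If θ = 1/r < p ≤ 1/r + ε₀: max f⁻ ≥ Y, or max f ≤ C(p − 1/r)Y. Here Y is part of the input, and ε₀, C > 0 depend only on r.*

Since f⁻ ≤ f, the theorem applies to both SM and SM⁻.

In this section we make each *undirected* edge live independently with probability p. This preserves the law of I(S), since a cascade tries each edge at most once. A *cluster* is a component of live edges. We will have ε₀ ≤ 1/4, so p ≤ 3/4.

### 5.1 The Reduction

Let (H, k) be a gap vertex cover instance with m edges, where m is large. "With high probability" means with probability 1 − e^{−Ω(m)}. Choose constants

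- μ = γ·4^{−2Δ}/(8Δ);
- an integer w ≥ r with (2w + 1)(1 − min(p, 1/r))^w ≤ μ/8;
- η = μθ/(8(2w + 1)).

We also use integers m = D₀, D₁, …, D_L with D_i ≤ D_{i+1} ≤ 2D_i. These and L are polynomial in m and are fixed in Section 5.4. The graph G has the following parts.

- **Cliques.** Each node x of H becomes a clique Q_x on m nodes. One of them is its *port*.
- **Hubs.** There are teams T₀, …, T_L of w hubs each.
- **Checkers.** Each edge xy of H has a checker, adjacent to the ports of Q_x and Q_y and to all of T₀. The m checkers are the *inputs* of every hub in T₀.
- **Relays.** For i ≥ 1, each h ∈ T_i has D_i relays as its *inputs*. Each of them is adjacent to h and to all of T_{i−1}.
- **Ballast.** Checkers and hubs receive extra edges to gadgets that rarely support them.

Each checker receives enough ballast edges to reach degree ⌊w/θ⌋ + 1. It then needs exactly w + 1 surviving neighbors.

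For h ∈ T_i, let a(h) count the adjacent checkers and relays, so D_i ≤ a(h) ≤ (2w + 1)D_i. The hub receives b(h) ballast edges, to reach degree ⌊(a(h) − μD_i/2)/θ⌋. Thus

a(h) − μD_i/2 − 1 < θd(h) ≤ a(h) − μD_i/2,  b(h) ≥ D_i/2,  ηb(h) ≤ μD_i/8.  (3)

In cases (b) and (c), we finally attach Λ pendant leaves to one hub h* ∈ T_L, where

Λ = ⌊ min{ D_L²/m, μD_L/(16(p − θ)) } ⌋.

The second term is omitted if p = θ. This raises the requirement of h* by θΛ. By Hoeffding's inequality, with high probability

the number of live pendant edges lies within μD_L/8 of θΛ.  (4)

In these two cases we will have D_L ≥ m².

A *group* is the set of ballast edges of one hub, or the set of ballast edges of all checkers together. Every group has at least m/2 edges. The gadgets will satisfy the following property.

> **(B)** For each S with |S| ≤ m, with high probability, at most an η fraction of the edges in each group have their gadget endpoint in core(I(S)).

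### 5.2 Survival and Collapse

**Lemma 4.** *Suppose H has a vertex cover of size at most k. Then there is S with |S| ≤ k such that, with high probability, core(I(S) ∖ S) contains at least half of the relays and every pendant leaf of h* whose edge is live.*

*Proof.* Seed one non-port node of Q_x for each x in the cover. With high probability all these cliques and all hubs are influenced. Indeed, each of their nodes that is not a seed is joined by at least m − 2 edge-disjoint paths of length two to a seed, to ports of seeded cliques, or to the preceding team.

Call a checker *fed* if it has a live edge to T₀. Call an input of a hub in T_i, i ≥ 1, *fed* if it has a live edge to T_{i−1}. These events are independent, and each fails with probability (1 − p)^w. So with high probability each h ∈ T_i has at most μD_i/4 unfed neighbors.

Take the seeded cliques without their seeds, all hubs, all fed nodes, and the pendant leaves with live edges. This set is influenced, and it is cohesive:

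- A clique node has at least m − 2 neighbors in it.
- A checker has w hubs and at least one port in it.
- A relay or leaf has all its neighbors in it.
- A hub meets its requirement by (3) and (4). □

**Lemma 5.** *Assume (B). Let |S| ≤ m, and suppose at least γm edges xy of H have no seed in Q_x ∪ Q_y. Then, with high probability, core(I(S)) contains no hub, no relay, and no pendant leaf of h*.*

*Proof.* These edges contain a matching of size at least γm/(2Δ). For a matching edge, with probability at least 4^{−2Δ}, neither port has a live edge to a checker. In that event neither port is influenced. The events are independent, so with high probability at least 2μm of them occur.

Each corresponding checker can survive only with support from a ballast edge. The checkers have at most wm/θ ballast edges, so by (B) at most μm/8 of them have such support. Hence at least μD₀ checkers are outside the core.

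Suppose that a hub h ∈ T_i has at least μD_i inputs outside the core. By (B) and (3), it has at most a(h) − 7μD_i/8 core neighbors, which is below its requirement. For h*, pendant leaves add at most θΛ + μD_L/8 + m ≤ θΛ + μD_L/4 core neighbors, where m accounts for seeds. So h* also misses its requirement.

Thus T₀ is outside the core. If T_{i−1} is outside the core, every input of a hub in T_i has at most one core neighbor. Since θ(w + 1) > 1, all these inputs are outside the core, and hence so is T_i. Induction removes every hub and relay. The pendant leaves then have no support. □

### 5.3 Ballast Gadgets

The first gadget is a private tree. It works up to the threshold and slightly beyond it, but it may contain survivors of its own.

**Lemma 6.** *There are g and ε₀ > 0, depending only on r and η, such that the following holds for p ≤ 1/r + ε₀. If each edge of a group leads to the root of its own complete r-ary tree of depth g, then the group satisfies (B).*

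*Proof.* Let s₀ = ⌈6/η⌉. In the infinite (r + 1)-regular tree with p = 1/r, the probability that a given node starts a live path of length ρ tends to zero as ρ grows, because a critical branching process dies out. Choose ρ so that it is less than η/(3(s₀ + 1)). By continuity and monotonicity, the same holds for p ≤ 1/r + ε₀, for some ε₀ ∈ (0, 1/4]. Set g = 2ρ(s₀ + 1).

Consider a tree with at most s₀ seeds. Call these seeds and the root its *sources*. Every internal node has degree r + 1 and needs two surviving neighbors. So if the root is in the core, an entire root-to-leaf path is in the core. Some node on this path has a depth that differs by at least ρ from the depth of every source. That node is influenced, so some source starts a live path of length ρ inside the tree.

This last event has probability at most η/3, independently for different trees. In a group of b ≥ m/2 edges, at most m/s₀ ≤ ηb/3 trees contain more than s₀ seeds. Hoeffding's inequality finishes the proof. □

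For a gap of n^{1−ε}, the ballast itself must collapse almost completely. The second gadget achieves this by sharing one graph with few cycles among many hubs. Its analysis uses a diagram count of the kind familiar in percolation [2].

**Lemma 7.** *Let p < 1/r. For every large N, one can construct in polynomial time a graph X with O(N) nodes, N of which are terminals, with the following property. Suppose X is an induced subgraph of G, and only terminals have neighbors outside X, at most one each. Fix S and let S_X = S ∩ V(X).*

1. *If S_X = ∅, each terminal lies in core(I(S)) only on an event of probability at most η/3 that is determined by the edges of X.*
2. *There is a random set of expected size O((|S_X| + log N)²) that contains core(I(S)) ∩ V(X) whenever no outside neighbor of X is in the core.*

*Proof.* Fix rationals p < y < x < 1/r, and put χ = Σ_{ℓ≥1}(r + 1)r^{ℓ−1}x^ℓ < ∞. We choose a large constant ρ, then a much larger constant λ, and then M = O(N).

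*Step 1: a graph with few cycles.* Start with M isolated nodes. Call a node *deficient* if its degree is less than r + 1. Let γ(u, v) be the sum of x^ℓ over non-backtracking u–v walks of length 1 ≤ ℓ ≤ M. It is computable by dynamic programming, and Σ_v γ(u, v) ≤ χ.

While there are z ≥ 2r + 2 deficient nodes, choose one of them, u. At least z/2 of the others are not adjacent to u. Join u to one of those with γ(u, v) ≤ 2χ/z. The sum of x^{|C|} over cycles C grows by at most 2χ/z.

The total degree deficit is at most (r + 1)z and drops by two at each step. Summing a harmonic series, the final graph X satisfies

Σ_{cycles C} x^{|C|} = O(log M).  (5)

It has maximum degree r + 1 and at most 2r + 1 deficient nodes.

By (5), there are O(log M) cycles of length at most 2ρ + 1. So all but O(log M) nodes have a radius-ρ ball that induces a tree and contains no deficient node. Among these nodes, greedily select N terminals at pairwise distance at least λ. This is possible when M is a sufficiently large constant multiple of N. Walking around a spanning tree shows that

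a connected subgraph on s nodes contains at most 1 + 2s/λ terminals.  (6)

Let A be the union of the clusters of X that contain a terminal or a node of S_X. Then I(S) ∩ V(X) ⊆ A. Also, every non-deficient node needs at least two surviving neighbors.

*Step 2: part (1).* A surviving terminal has a surviving neighbor in X. Continuing outward through its tree-shaped ball, we find a survivor at distance ρ. Either the terminal starts a live path of length ρ, or a node at distance ρ starts a live path of length λ − ρ toward another terminal. The probability of this is at most

2(rp)^ρ + 4r^ρ(rp)^{λ−ρ} ≤ η/3.

*Step 3: blocks are small.* Call the components of X[A] *blocks*. Suppose v lies in a block with s ≥ λ(|S_X| + 1) nodes and j clusters. By (6), j ≤ 3s/λ.

Given a set J of indices, search from v as follows. Examine, in a fixed order, the unexamined edges from the current set to nodes outside it. Add the other endpoint if the edge is live or if the index of this examination belongs to J.

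Some J of size j − 1 makes the search return exactly the block: take the examinations that first touch its other clusters. This search examines at most (r + 1)s − (s − 1) = rs + 1 edges and finds s − j live ones. For each fixed J, the examined states are independent. So the probability that v lies in a block of size s is at most

( Σ_{i ≤ 3s/λ} binom(rs + 1, i) ) · Pr[ Bin(rs + 1, p) ≥ (1 − 3/λ)s ].

Because rp < 1, this is e^{−Ω(s)} for large λ. Hence, with probability at least 1 − 1/M, every block has O(|S_X| + log M) nodes.

*Step 4: few blocks contain cycles.* First let S_X = ∅. In a block that contains a cycle, contract a live spanning tree of each cluster. The resulting multigraph has a cycle, possibly a loop. Lifting it gives a cycle C of X with j ≥ 1 marked edges, whose removal leaves j live paths in distinct clusters.

Join each of these paths to a terminal by a shortest live path, called a *stem*. Let ℓ = |C|, and let u be the total length of the stems. This diagram has ℓ + u nodes and requires ℓ − j + u distinct live edges. By (6), ℓ + u ≥ (j − 1)λ/2. With ζ = (p/y)^{λ/2}, its probability is therefore at most

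p^{ℓ−j+u} ≤ p^{−j} ζ^{j−1} y^{ℓ+u}.

For a fixed C, sum over the marked edges, the starting points of the stems, and the stems themselves. Writing κ = ζ(1 + χ)/p, the total is at most

ζ^{−1} y^ℓ Σ_j binom(ℓ, j)² κ^j ≤ ζ^{−1} y^ℓ (1 + √κ)^{2ℓ} ≤ ζ^{−1} x^ℓ,

once λ is large. By (5), the expected number of blocks with a cycle is O(log M). For general S_X, a block without a seed is also a block for S_X = ∅. So the expected number is O(|S_X| + log M).

*Step 5: part (2).* If no outside neighbor survives, every component of the core inside X contains a cycle or a deficient node. It therefore lies in a block with the same property. Steps 3 and 4 bound the expected total size of these blocks as claimed. □

### 5.4 Proof of Theorem 3

If H has no vertex cover smaller than k + γm, then every S with |S| ≤ k satisfies the hypothesis of Lemma 5. As n is polynomial in m, events of probability e^{−Ω(m)} contribute o(1) to expectations. Let t ≥ 2 be a constant integer, and put ℓ = ⌈log₂ m⌉.

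*(a)* Take D_i = 2^{min(i,ℓ)}m and L = m^t. Use private trees for the checkers and for the teams T_i with i < ℓ. These trees have O(m²) nodes in total.

The remaining N = Θ(m^t) hubs have Θ(m²) ballast edges each. Build X from Lemma 7, assign each of these hubs its own terminal, and take max b(h) copies of X. The j-th ballast edge of a hub goes to its terminal in the j-th copy. At most m copies contain seeds, and different copies are independent. So Lemma 7(1), Lemma 6 and Hoeffding's inequality give (B).

The graph has n = Θ(m^{t+2}) nodes, a constant fraction of which are relays. If H has a small cover, Lemma 4 gives max f⁻ = Ω(n). Otherwise, by Lemma 5, only cliques, checkers and ballast can contain survivors. The cliques, checkers and trees have O(m²) nodes. By Lemma 7(2), the copies of X contribute O(m² log² m) survivors in expectation. The total is at most n^ε for large t.

*(b)* Take D_i = 2^i m and L = tℓ, so D_L = Θ(m^{t+1}). Use private trees throughout. Apart from the pendant leaves, G has O(D_L) nodes, with a constant that depends only on r. Here Λ = Θ(m^{2t+1}) = Θ(n).

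If H has a small cover, Lemma 4 gives max f⁻ ≥ θΛ/2. Otherwise Lemma 5 gives max f = O(m^{t+1}). This is at most n^{1/2+ε} for large t.

*(c)* Use the construction of (b) with t = 2. For p ≥ 1/r, the constants μ, w, η, g and ε₀ depend only on r. For large m we have Λ ≥ μD_L/(32(p − θ)). Set Y = θΛ/2. If H has a small cover, then max f⁻ ≥ Y. Otherwise max f = O_r(D_L) ≤ C(p − 1/r)Y. We may decrease ε₀ so that Cε₀ < 1. □

By Lemma 5, any seed set whose value exceeds the smaller alternative leaves fewer than γm edges of H uncovered, and this can be checked directly. Hence an approximation algorithm that beats these gaps implies P = NP if it is deterministic, and NP = RP if it is randomized.

## 6 RELATED WORK

### 6.1 Influence Maximization

Kempe et al. [14] proved the greedy guarantee for IM. Khanna and Lucier [15] improved it for undirected IC, and Schoenebeck et al. [20] studied the undirected linear threshold model. Objectives that count influenced edges [22] or triangles [12] have been treated by sandwich approximation [16], whose ratio depends on the instance. The betrayal scenario studied here is due to [12].

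Strong inapproximability is known for several non-submodular diffusion models [14, 19]. Those results make adoption itself non-submodular. In our setting adoption follows ordinary IC, and the complexity changes with its one parameter. To our knowledge, no approximability threshold was previously known for the surviving set. The value 1/r is the percolation threshold of the (r + 1)-regular tree. This resembles the transition in approximate counting, which also occurs at a critical point on a tree [21, 23].

### 6.2 Cohesion and Unraveling

Cohesive sets come from Morris [17], and energy arguments for threshold dynamics go back to Goles and Olivos [9]. The anchored k-core problem [4], the collapsed k-core problem [24] and non-progressive target set selection [8] optimize deterministic threshold processes. Our positive results instead use the randomness of the set that is to be unraveled.

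Comparing the live edges of a cluster with its blocked boundary is a standard idea in percolation [1] and graph sampling [13]. Related bounds on inter-component edges for k-out sampling appear in [6, 11]. Splitting each coin in two, as in Section 4.2, is the usual sprinkling technique from random graphs [7].

## 7 CONCLUSION

For undirected independent cascades, maximizing the number of surviving believers admits a constant-factor approximation for every fixed p > 1/⌊1/θ⌋. It is NP-hard to approximate within n^{1−ε} for every fixed smaller p. Both statements hold whether or not the seeds betray. For the majority rule, and whenever 1/θ is an integer, we also determined the order of the best ratio for SM above the threshold and its exponent at the threshold.

Two questions remain at the threshold itself. We have no matching algorithm when seeds betray, and no matching hardness result when 1/θ is not an integer. The weighted cascade and linear threshold models used in the experiments of [12] are not covered by these results.

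## REFERENCES

[1] M. Aizenman, H. Kesten, and C. M. Newman. 1987. Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation. *Comm. Math. Phys.* 111.

[2] M. Aizenman and C. M. Newman. 1984. Tree graph inequalities and critical behavior in percolation models. *J. Stat. Phys.* 36.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. 1998. Proof verification and the hardness of approximation problems. *J. ACM* 45.

[4] K. Bhawalkar, J. Kleinberg, K. Lewi, T. Roughgarden, and A. Sharma. 2015. Preventing unraveling in social networks: the anchored k-core problem. *SIAM J. Discrete Math.* 29.

[5] D. L. Burkholder. 1973. Distribution function inequalities for martingales. *Ann. Probab.* 1.

[6] Y. Chen and Y. Chen. 2026. Two choices suffice: k-out sampling leaves O(n/k) intercomponent edges for k ≥ 2. arXiv:2610.42067.

[7] P. Erdős and A. Rényi. 1960. On the evolution of random graphs. *Publ. Math. Inst. Hungar. Acad. Sci.* 5.

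[8] M. Fazli, M. Ghodsi, J. Habibi, P. Jalaly, V. Mirrokni, and S. Sadeghian. 2014. On non-progressive spread of influence through social networks. *Theoret. Comput. Sci.* 550.

[9] E. Goles and J. Olivos. 1980. Periodic behaviour of generalized threshold functions. *Discrete Math.* 30.

[10] T. E. Harris. 1960. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56.

[11] J. Holm, V. King, M. Thorup, O. Zamir, and U. Zwick. 2019. Random k-out subgraph leaves only O(n/k) inter-component edges. In *FOCS*.

[12] Z. Hu, W. Zheng, and X. Lian. Triangular Stability Maximization by Influence Spread over Social Networks. Technical report; also in *PVLDB*.

[13] D. R. Karger, P. N. Klein, and R. E. Tarjan. 1995. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM* 42.

[14] D. Kempe, J. Kleinberg, and É. Tardos. 2003. Maximizing the spread of influence through a social network. In *SIGKDD*.

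[15] S. Khanna and B. Lucier. 2014. Influence maximization in undirected networks. In *SODA*.

[16] W. Lu, W. Chen, and L. V. S. Lakshmanan. 2015. From competition to complementarity: comparative influence diffusion and maximization. *PVLDB* 9.

[17] S. Morris. 2000. Contagion. *Rev. Econ. Stud.* 67.

[18] C. H. Papadimitriou and M. Yannakakis. 1991. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* 43.

[19] G. Schoenebeck and B. Tao. 2017. Beyond worst-case (in)approximability of nonsubmodular influence maximization. arXiv:1710.02827.

[20] G. Schoenebeck, B. Tao, and F.-Y. Yu. 2020. Limitations of greed: influence maximization in undirected networks re-visited. In *AAMAS*.

[21] A. Sly. 2010. Computational transition at the uniqueness threshold. In *FOCS*.

[22] Z. Wang, Y. Yang, J. Pei, L. Chu, and E. Chen. 2017. Activity maximization by effective information diffusion in social networks. *IEEE TKDE* 29.

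[23] D. Weitz. 2006. Counting independent sets up to the tree threshold. In *STOC*.

[24] F. Zhang, Y. Zhang, L. Qin, W. Zhang, and X. Lin. 2017. Finding critical users for social network engagement: the collapsed k-core problem. In *AAAI*.
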